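# The Value of Depth in Fourier Networks

Claude

*Autonomous unpublished manuscript*

### Nearly matching error-complexity bounds for bounded functions with integrable Fourier transform

---

**Abstract**

Consider real functions with $\|f\|_{L^\infty}\le F$ and $\|\hat f\|_{L^1}\le A$, to be approximated within $\varepsilon$ in $L^2([0,1]^d)$. With one hidden layer, Fourier networks need on the order of $A^2/\varepsilon^2$ neurons. Existing estimates for deep residual Fourier networks suggest that depth replaces $A^2$ by $F^2(1+\ln(A/F))^2$, but they apply only beyond a network size that depends on the target. We show that the worst-case complexity is instead $AF/\varepsilon^2$, up to a single factor $1+\ln(A/F)$ and an additive term $d\ln(2d)$. The upper bound is attained by residual networks of width one, has absolute constants, and assumes no smoothness. The lower bound holds for cosine networks of every depth and connectivity, with arbitrary real weights. Both bounds express one principle: a shallow network pays for each frequency of the target, whereas a deep network pays for each independent frequency.

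*keywords:* residual Fourier networks, power of depth, error-complexity analysis, almost periodicity, lower bounds

---

**Intended audience.** The paper is written for readers in approximation theory and the mathematics of deep learning. It uses standard Fourier analysis, probability and complex analysis, together with one finiteness theorem from real analytic geometry, which is stated where it is needed.

## Prologue: What this paper does and does not settle

The survey of Davis and Motamed [1] compares shallow and deep Fourier networks on functions with integrable Fourier transform. Building on Kammonen et al. [2], it argues that depth pays off when $\|f\|_{L^\infty}$ is much smaller than $\|\hat f\|_{L^1}$. As [2] points out, a comparison of two upper bounds cannot establish this. Two questions therefore remain.

1. ***Gain from depth.*** Do deep networks outperform shallow ones uniformly over the functions with given bounds on these two norms?
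2. ***Limit of depth.*** How large can the gain be?

We answer the first question affirmatively, and the second up to a logarithm of the ratio of the norms. We study best approximation for a fixed measure, with all parameters freely chosen. We do not treat training or numerical stability.

- **Chapter 1** describes the setting, earlier work, and the results.
- **Chapter 2** constructs the deep approximants.
- **Chapter 3** proves the lower bounds.

Open questions are collected in **Chapter 4**.

## Chapter 1: Fourier networks and the main results

This chapter defines the target class and the networks, and states the estimates. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 1. Target functions and networks

Let $X=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(X)$. For $0<F\le A$, let $S(F,A)$ be the set of real functions $f\in L^1(\mathbb R^d)$ with
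$$
f(x)=\int_{\mathbb R^d}\hat f(\omega)e^{i\omega\cdot x}\,d\omega,\qquad \|f\|_{L^\infty(\mathbb R^d)}\le F,\qquad \|\hat f\|_{L^1(\mathbb R^d)}\le A .
$$

**Residual Fourier networks.** We use the architecture of [1], written in real form. The class $\mathcal F_{W,L}$ of width $W$ and depth $L$ consists of the functions $z_L$ given by $z_0=0$ and
$$
z_\ell=z_{\ell-1}+\sum_{j=1}^W a_{\ell j}\cos(\omega_{\ell j}\cdot x+\beta_{\ell j})+\sum_{j=1}^W a'_{\ell j}\cos(\omega'_{\ell j}z_{\ell-1}+\beta'_{\ell j}).
$$
The second sum is omitted for $\ell=1$. The shallow networks are those in $\mathcal F_{W,1}$.

**General cosine networks.** The class $\mathcal N_n$ consists of the functions $h_{n+1}$ given by
$$
h_i(x)=\alpha_i\cdot x+\beta_i+\sum_{l<i}w_{il}\cos h_l(x),\qquad i=1,\dots,n+1. \tag{1}
$$
It contains every feed-forward architecture with $n$ sine or cosine neurons and arbitrary skip connections. In particular, $\mathcal F_{W,L}\subset\mathcal N_{W(2L-1)}$.

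The worst-case squared error of a network class $\mathcal G$ is
$$
\mathcal E(\mathcal G)=\sup_{f\in S(F,A)}\ \inf_{g\in\mathcal G}\|f-g\|^2 .
$$

**Background and overview.** Monte Carlo sampling of the Fourier integral gives $\mathcal E(\mathcal F_{W,1})\le A^2/W$; see [3, 4]. For deep networks, [2, Theorem 2.1] and [1, Theorem 2] give a squared error with leading term
$$
C\,\frac{F^2\,(1+\ln(A/F))^2}{WL}. \tag{2}
$$
A variant in [2] has a leading constant of order $AF$. These estimates concern a fixed target as the network grows, and they do not bound $\mathcal E$. Their transfer to ReLU networks is studied in [1, 5].

Lower bounds face a different obstacle. A fixed sine network with two hidden layers can fit arbitrary finite data to any accuracy [6], so arguments based on VC dimension do not apply. If the arcsine is allowed as a second activation, a fixed network approximates every continuous function [7]. Yarotsky [6] conjectured that this is impossible with the sine alone, and proved special cases. Our lower bound implies that qualitative statement, but we need the sharp dependence on the number of neurons.

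**Works on more regular targets.** Under decay assumptions on $\hat f$, rates for deep ReLU networks are obtained in [8, 9]. Networks that combine periodic and ReLU activations approximate Hölder functions very rapidly by table lookup [10, 11]. Residual Fourier networks attain spectral accuracy for piecewise smooth functions of one variable [12]. None of these results gives a rate on $S(F,A)$, whose members may have arbitrarily high frequencies.

### 2. Main results

We first record the exact order for shallow networks.

**Proposition 1.** *For all $d,W\ge1$,*
$$
\frac1{32}\min\Big\{F^2,\frac{A^2}{W}\Big\}\le \mathcal E(\mathcal F_{W,1})\le\min\Big\{F^2,\frac{A^2}{W}\Big\}.
$$

Depth replaces one factor of $A$ by $F$, up to a logarithm.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $0<F\le A$ and $L\ge Cd\ln(2d)$,*
$$
\mathcal E(\mathcal F_{1,L})\le C\,\frac{AF}{L}\Big(1+\ln\frac AF\Big).
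$$

No architecture can replace the other factor.

**Theorem 2.** *For all $d,n\ge1$ and $0<F\le A$,*
$$
\mathcal E(\mathcal N_n)\ge\frac1{96}\min\Big\{F^2,\frac{AF}{n}\Big\}.
$$

For $\varepsilon\le F/10$, these results give the following neuron counts for error $\varepsilon$ on all of $S(F,A)$, up to absolute constants.

| Networks | Necessary | Sufficient |
|---|---|---|
| one hidden layer | $A^2/\varepsilon^2$ | $A^2/\varepsilon^2$ |
| any depth | $AF/\varepsilon^2$ | $(AF/\varepsilon^2)(1+\ln(A/F))+d\ln(2d)$ |

A weight bounded above and below by positive constants on $X$ changes only the constants.

**Remark 1.** Theorem 2 does not contradict (2) for a fixed target. It shows that, when $A/F$ is large, (2) cannot hold beyond any size threshold that depends only on $d$, $F$ and $A$.

The scale $AF/\varepsilon^2$ is easiest to see for Fourier series. Coefficients smaller than $\eta=\varepsilon^2/A$ can be discarded, which leaves up to $A/\eta$ frequencies. A shallow network needs a neuron for each. However, the amplitudes of independent frequencies add up in the supremum norm. Boundedness therefore forces the remaining frequencies to be generated by roughly $F/\eta$ of them. We show that a deep network needs at least one neuron per independent frequency, and that a bounded number per generator is enough.

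## Chapter 2: The gain from depth

This chapter proves Theorem 1. The network packs a list of random Fourier features into its scalar state and then reads its output from a table. The main work is to show that a short list suffices.

### 3. Proof of the upper bound

Fix $f\in S(F,A)$ and $0<\varepsilon\le F$, and set
$$
D=\lceil\log_2(2A/F)\rceil,\qquad \eta=\varepsilon^2/A,\qquad m=\lceil 6DAF/\varepsilon^2\rceil .
$$
We construct a network of width one and depth at most $C(m+d\ln(2d))$ whose squared error is at most $C\varepsilon^2$. There are four steps.

**Step 1.** Bound the number of independent large frequencies of $f$.

**Step 2.** Deduce that, up to almost periods of $f$, there are few distinct inputs.

**Step 3.** Implement encoding and table lookup with a scalar state.

**Step 4.** Identify the input from random Fourier features and estimate the error.

#### 3.1. Step 1: Independent large frequencies

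For a probability density $\phi$, write $\tilde\phi(\xi)=\int\phi(x)e^{-i\xi\cdot x}dx$. The Fejér density and its transform are
$$
K_r(x)=\prod_{i=1}^d\frac{1-\cos rx_i}{\pi r x_i^2},\qquad \tilde K_r(\xi)=\prod_{i=1}^d(1-|\xi_i|/r)_+ .
$$
Take $r=4d^2$. The mass of $K_r$ outside $[-1/d,1/d]^d$ is at most $4d^2/(\pi r)<1/2$. Let $\rho$ be the convolution of $K_r$ with the uniform density on $[-1/d,1+1/d]^d$, a cube of volume at most $e^2$. Then
$$
\rho\ge\frac1{2e^2}\ \text{ on }X,\qquad |\tilde\rho|\le \mathbf 1_{[-r,r]^d}\le2\tilde K_R,\qquad R:=2dr=8d^3. \tag{3}
$$
Define the local Fourier transform
$$
\hat f_\rho(\omega)=\int f(x)\rho(x)e^{-i\omega\cdot x}dx=\int\tilde\rho(\omega-\omega')\hat f(\omega')\,d\omega' .
$$
It satisfies $|\hat f_\rho|\le F$.

For a list $\lambda_1,\dots,\lambda_l\in\mathbb R^d$ and $\sigma\in\mathbb Z^l$, write $\lambda_\sigma=\sum_i\sigma_i\lambda_i$. Call the list *dissociated* if $|\lambda_\sigma|_\infty>R$ for every nonzero $\sigma\in\{-1,0,1\}^l$.

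The next lemma is a Euclidean version of a result of Sanders [13, Proposition 3.2 and Lemma 7.6], which rests on a construction of Méla [14]. We include a proof because we need a constant independent of $d$.

**Lemma 1.** *Every dissociated list satisfies $\sum_i|\hat f_\rho(\lambda_i)|\le3DF$.*

*Proof.* Choose $\beta_i$ so that $\int f\rho\cos(\lambda_i\cdot x+\beta_i)\,dx=|\hat f_\rho(\lambda_i)|$. Consider the polynomial
$$
\psi(\zeta)=\sum_j\psi_j\zeta^j=\int f(x)\rho(x)\prod_i\big(1+\zeta\cos(\lambda_i\cdot x+\beta_i)\big)\,dx .
$$
The sum to be bounded is $\psi_1$. For $\zeta\in[-1,1]$ the product is nonnegative. By dissociativity, its integral against either $\rho$ or $K_R$ is one. Hence $|\psi|\le F$ on $[-1,1]$.

Expanding the product and using (3), with $\sigma$ ranging over $\{-1,0,1\}^l$, gives
$$
\sum_j|\psi_j|\le\sum_\sigma2^{-|\sigma|_1}|\hat f_\rho(\lambda_\sigma)|\le2\int|\hat f(\omega)|\sum_\sigma2^{-|\sigma|_1}\tilde K_R(\lambda_\sigma-\omega)\,d\omega\le2A .
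$$
The last step holds because the inner sum equals $\int K_R(x)e^{i\omega\cdot x}\prod_i(1+\cos\lambda_i\cdot x)\,dx$, which is at most one.

The truncation of $\psi$ to degree $D$ is therefore bounded on $[-1/2,1/2]$ by $F+2A\,2^{-D-1}\le3F/2$. Bernstein's inequality at the midpoint of this interval gives $\psi_1\le2D\cdot3F/2$. ∎

#### 3.2. Step 2: Almost periods

For $j\ge1$, let
$$
\Gamma_j=\{\omega:\ 2^{j-1}\eta<|\hat f_\rho(\omega)|\le2^j\eta\}.
$$
We keep only the indices with $\int_{\Gamma_j}|\hat f|>0$. They satisfy $2^j<2F/\eta\le m/3$. Let $\pi_j$ be the probability measure with density proportional to $|\hat f|\mathbf 1_{\Gamma_j}$. For $t\in\mathbb R^d$, define
$$
q_j(t)=\int\sin^2\frac{\omega\cdot t}2\,d\pi_j(\omega),\qquad \Delta_0(t)=\sum_j2^jq_j(t),\qquad \Delta(t)=\Delta_0(t)+\frac{rA^2}{\varepsilon^2}|t|_1 .
$$

**Lemma 2.** *For every $t\in\mathbb R^d$, we have $\|f(\cdot+t)-f\|^2\le60\,\varepsilon^2(1+\Delta(t))$.*

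*Proof.* With $\chi(\omega)=e^{i\omega\cdot t}-1$,
$$
\int|f(x+t)-f(x)|^2\rho(x)\,dx=\iint\chi(\omega')\overline{\chi(\omega)}\,\hat f(\omega')\overline{\hat f(\omega)}\,\tilde\rho(\omega-\omega')\,d\omega'd\omega .
$$
Wherever the integrand is nonzero, $|\chi(\omega')-\chi(\omega)|\le r|t|_1$. Replacing $\chi(\omega')$ by $\chi(\omega)$ therefore changes the integral by at most $2rA^2|t|_1$. After the replacement, its modulus is at most
$$
4\int\sin^2\frac{\omega\cdot t}2\,|\hat f_\rho(\omega)|\,|\hat f(\omega)|\,d\omega\le4\eta A\Big(1+\sum_j2^jq_j(t)\Big).
$$
The claim follows from (3), since $\eta A=\varepsilon^2$ and $8e^2<60$. ∎

Approximating each of $m$ generating phases to accuracy $1/m$ would give a net of size $e^{Cm\ln m}$. The next lemma avoids this extra logarithm. Its reduction step is a variant of the integer Carathéodory argument of [15].

**Lemma 3.** *Let $Q=[0,d+1]^d$. There is a finite set $\mathcal P\subset Q$ with*
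$$
\ln|\mathcal P|\le C(m+d\ln(2d))
$$
*such that every $w\in Q$ satisfies $\Delta(w-v)\le2$ for some $v\in\mathcal P$.*

*Proof.* Draw $p_j=20m2^j$ frequencies from each $\pi_j$, all independently. Call them $\omega_1,\dots,\omega_p$, where $p=\sum_jp_j\le20m^2$, and write $\omega_a=\sum_ia_i\omega_i$ for $a\in\mathbb Z^p$. Put $m_j=\lfloor m2^{-j}\rfloor$. By Lemma 1, no $m_j+1$ frequencies from the $j$-th group are dissociated.

*Reducing subset sums.* Start from $a\in\{0,1\}^p$. Suppose that $a$ has more than $m_j$ nonzero entries in group $j$. Then some nonzero $\sigma\in\{-1,0,1\}^p$, supported on those entries, satisfies $|\omega_\sigma|_\infty\le R$. Changing its sign if necessary, assume $\sum_i\sigma_i\ge0$. Replace $a$ by $a-\mu\sigma$, where $\mu=\min\{a_i:\sigma_i=1\}$.

The entries remain nonnegative integers, the support shrinks, and the sum of the entries in each group does not increase. In particular $\mu\le p$ at every step. After at most $p$ steps we reach a vector $a^*$ with
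$$
|\omega_a-\omega_{a^*}|_\infty\le p^2R .
$$
In group $j$, this vector has at most $m_j$ nonzero entries, and their sum is at most $p_j$. The number $N_*$ of such vectors satisfies
$$
N_*\le\prod_j\binom{p_j}{m_j}\binom{p_j+m_j}{m_j}\le\prod_j\Big(\frac{2ep_j}{m_j}\Big)^{2m_j}.
$$
Since $u\ln(2ep_j/u)$ increases for $0<u\le2p_j$,
$$
\ln N_*\le2m\sum_{j\ge1}2^{-j}\ln(40e\,4^j)=2m\ln(640e)\le15m .
$$

*Packing a small cube.* Let $h=1/(3200d^4m^4)$, so that $dp^2Rh\le1$. Let $Y$ be a finite subset of a cube of side $h$, with $\Delta_0(w-w')>1$ for distinct $w,w'\in Y$. Take $w,w'$ independent and uniform on $Y$, and $a,a'$ independent and uniform on $\{0,1\}^p$. For fixed frequencies,
$$
\mathbb E_{w,w'}\prod_{i=1}^p\cos^2\frac{\omega_i\cdot(w-w')}2=\mathbb E_{a,a'}\big|\mathbb E_w\,e^{i(\omega_a-\omega_{a'})\cdot w}\big|^2. \tag{4}
$$
With probability at least $1/N_*$, the vectors $a$ and $a'$ have the same reduction. In that case the phase $(\omega_a-\omega_{a'})\cdot w$ stays within $1$ of its value at the center of the cube. The inner expectation then has modulus at least $\cos1>1/2$. Thus (4) is at least $e^{-15m}/4$.

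On the other hand, the mean of (4) over the frequencies is
$$
\mathbb E_{w,w'}\prod_j\big(1-q_j(w-w')\big)^{p_j}\le\mathbb E_{w,w'}\,e^{-20m\Delta_0(w-w')}\le\frac1{|Y|}+e^{-20m}.
$$
It follows that $|Y|\le8e^{15m}$.

*The net.* Divide $Q$ into $((d+1)/h)^d$ cubes of side $h$. Choose a maximal set $Y$ in each, and let $\mathcal P$ be their union. By maximality, each $w\in Q$ has a point $v\in\mathcal P$ in the same cube with $\Delta_0(w-v)\le1$. Since $A/\varepsilon\le m$, the other term of $\Delta(w-v)$ is at most $rm^2dh\le1$. The bound on $|\mathcal P|$ follows from $d\ln m\le m+d\ln d$. ∎

#### 3.3. Step 3: Computing with a scalar state

A *block* is a map $z\mapsto z+a\cos(\omega\cdot x+\beta)+a'\cos(\omega'z+\beta')$. We say that a function $\Phi(z,x)$ on $\mathbb R\times X$ has *cost* at most $L$ if it is a locally uniform limit of compositions of $L$ blocks. In that case $\Phi(0,\cdot)$ is a uniform limit of networks in $\mathcal F_{1,L+1}$. Cost bounds add under composition in $z$ and are preserved by locally uniform limits.

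Adding a constant or a feature $a\cos(\omega\cdot x+\beta)$ to the state has cost one. The following limits, as $\tau\to0$, show in turn that scaling, taking a cosine, and squaring have bounded cost:
$$
z+\frac{\alpha-1}\tau\sin\tau z\to\alpha z,\qquad \tau z+\cos\Big(\frac{\tau z}\tau\Big)\to\cos z,\qquad \frac{2(1-\cos\tau z)}{\tau^2}\to z^2 .
$$

To round the state we iterate the block
$$
\varphi(z)=z-\frac{\sin2\pi z}{2\pi}.
$$
Up to an affine change of variable, this is the iteration used for the sign function in [12].

**Lemma 4.** *For all $z$ and $\kappa$, we have $|\varphi^{\circ\kappa}(z)-z|\le1/2$. Let $0<\delta,\tau\le1/4$, and suppose that $|z-j|\le1/2-\delta$ for an integer $j$. Then $|\varphi^{\circ\kappa}(z)-j|\le\tau$ for all $\kappa\ge C(\ln(1/\delta)+\ln\ln(1/\tau))$.*

*Proof.* The map $\varphi$ is odd and commutes with integer translations, so it suffices to consider $z\in[0,1/2]$. There $0\le\varphi(z)\le z$, which proves the first claim. While $z\ge1/4$, each iteration multiplies $1/2-z$ by at least $1+2/\pi$. Once $z\le1/4$, we use $\varphi(z)\le7z^3$. This gives $\sqrt7\,\varphi(z)\le(\sqrt7\,z)^3$, with $\sqrt7\,z<2/3$. ∎

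The next lemma is a quantitative form of the familiar lookup by one large frequency; compare [7, 10, 11].

**Lemma 5.** *Let $N\ge4$ and $y_1,\dots,y_N\in[-F,F]$. There is a map $\Lambda:\mathbb R\to[-F,F]$ of cost at most $C\ln N$ such that*
$$
|\Lambda(z)-y_j|\le F/N\qquad\text{whenever }|z-j|\le1/2-1/N .
$$

*Proof.* Let $P$ be the least power of two with $(1+1/N)^P\ge8N$. Then $P\le CN\ln N$. We choose nested closed intervals $[-4,4]\supset I_1\supset\dots\supset I_N$, with $|I_j|=j^{-P}/N$, such that
$$
Tj^P\in\arccos(y_j/F)+\Big[-\frac1{2N},\frac1{2N}\Big]+2\pi\mathbb Z\qquad\text{for all }T\in I_j .
$$
This is possible because $(j+1)^PI_j$ has length at least $8>2\pi+1/N$.

Fix $T\in I_N$ and put
$$
\Lambda(z)=F\cos\big(T\,(\varphi^{\circ\kappa}(z))^P\big).
$$
Choose $\kappa$ by Lemma 4, with $\delta=1/N$ and $\tau^{-1}=8NP(N+1)^P$. Imperfect rounding then changes the argument of the cosine by at most $1/(2N)$. We have $\kappa\le C\ln N$, and the power requires $\log_2P$ squarings. ∎

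We next pack $k$ features into the state. Rounding each feature with failure probability $1/k$ would cost order $\ln k$ blocks per feature. We use a bounded number of blocks instead, and allow a small fraction of the features to be corrupted.

Let $\kappa_0$ be given by Lemma 4 with $\delta=1/4000$ and $\tau=1/400$. Write $[z]$ for an integer nearest to $z$, and put $\|u\|_k^2=k^{-1}\sum_{i=1}^ku_i^2$.

**Lemma 6.** *For each $k$ there is a map $U:\mathbb Z\to[-1,1]^k$ with the following property. Fix $u\in[-1,1]^k$, let $\vartheta_1,\dots,\vartheta_k$ be independent and uniform on $[0,1]$, and define*
$$
Z_0=0,\qquad Z_i=400\,\varphi^{\circ\kappa_0}(Z_{i-1})+100u_i+\vartheta_i . \tag{5}
$$
*Then $|Z_k|\le400^k$, the variable $Z_k$ is uniform modulo one, and $\|U([Z_k])-u\|_k\le1/10$ with probability at least $1-e^{-ck}$.*

*Proof.* By Lemma 4, $|Z_i-400Z_{i-1}|\le301$. Summing a geometric series gives
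$$
|400^{i-k}Z_k-Z_i|<1,\qquad 0\le i\le k .
$$
The case $i=0$ is the bound on $Z_k$.

Call $i$ *good* if $Z_{i-1}$ is within $1/2-1/4000$ of an integer. For a good index, $Z_i\in400\mathbb Z+100u_i+[-1,2]$, and hence
$$
400^{i-k}[Z_k]\in400\mathbb Z+100u_i+[-4,4].
$$
Define $U_i(j)$ by reducing $400^{i-k}j$ modulo $400$ into $[-200,200)$, dividing by $100$, and clipping to $[-1,1]$. The error $|U_i([Z_k])-u_i|$ is at most $0.04$ for good indices and at most $2$ for the others.

Given the past, $Z_i$ is uniform modulo one. Thus $Z_1,\dots,Z_k$ are independent and uniform modulo one. The index $1$ is good, and each other index is bad independently with probability $1/2000$. By Hoeffding's inequality, at most $k/1000$ indices are bad, except with probability $e^{-ck}$. Finally, $0.04^2+4/1000<1/100$. ∎

#### 3.4. Step 4: Proof of Theorem 1

**Random features.** The function $e^{-\Delta(t)/200}$ is the characteristic function of a symmetric random vector $\lambda$. Indeed, its $\Delta_0$ factor corresponds to a symmetrized compound Poisson law, and its other factor to independent Cauchy coordinates.

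Let $\lambda_1,\dots,\lambda_k$ be independent copies of $\lambda$, and let $\beta_1,\dots,\beta_k$ be independent and uniform on $[0,2\pi]$. Put
$$
u(w)=\big(\cos(\lambda_i\cdot w+\beta_i)\big)_{i=1}^k .
$$
These are the random Fourier features of [16], which we use as a code in the manner of [17]. They satisfy
$$
\mathbb E\|u(w)-u(v)\|_k^2=1-e^{-\Delta(w-v)/200}. \tag{6}
$$

Let $Z(w)$ be the final state in (5) for $u=u(w)$, with the $\vartheta_i$ independent of the features. For an integer $j$, let $V(j)$ be a point $v\in\mathcal P$ that minimizes $\|U(j)-u(v)\|_k$, with ties broken in a fixed order. Set
$$
t(w)=V([Z(w)])-w,\qquad N=2\cdot400^k+1 .
$$

**Decoding one point.** Fix $w\in Q$, and choose $v_0\in\mathcal P$ with $\Delta(w-v_0)\le2$. Let $G_w$ be the event that

1. $\|U([Z(w)])-u(w)\|_k\le0.1$ and $|Z(w)-[Z(w)]|\le1/2-1/N$;
2. $\|u(w)-u(v_0)\|_k^2\le0.02$;
3. $\|u(w)-u(v)\|_k^2\ge1/2$ for every $v\in\mathcal P$ with $\Delta(w-v)>200$.

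By (6), the mean in item 2 is at most $0.01$, and each mean in item 3 exceeds $0.6$. Lemma 6, Hoeffding's inequality and a union bound give $\mathbb P(G_w^c)\le(|\mathcal P|+4)e^{-ck}$. By Lemma 3, we can choose
$$
m\le k\le C(m+d\ln(2d))
$$
so that $\mathbb P(G_w^c)\le1/m\le\varepsilon^2/F^2$ for every $w\in Q$.

On $G_w$, the minimizing property of $V$ and the triangle inequality give
$$
\|u(w+t(w))-u(w)\|_k\le0.2+\sqrt{0.02}<1/2 .
$$
By item 3, this forces $\Delta(t(w))\le200$.

**The network.** Lemma 2 applies to a translation that does not depend on $x$. We arrange this by a random shift $s$, uniform on $[0,d]^d$ and independent of everything else.

Apply Lemma 5, with translated indices, to the table $y_j=f(V(j)-s)$ for $|j|\le400^k$. Call the resulting map $\Lambda_s$, and define
$$
g(x)=\Lambda_s(Z(x+s)).
$$
The shift changes only the biases of the features. The recursion (5) and the lookup each have cost at most $Ck$. Hence $g$ is a uniform limit of networks of width one and depth at most $Ck$.

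Since $F/N\le\varepsilon$, we have $|g(x)-f(x)|^2\le E(x,x+s)$, where
$$
E(x,w)=2\big(|f(x+t(w))-f(x)|^2+\varepsilon^2\big)\mathbf 1_{G_w}+4F^2\,\mathbf 1_{G_w^c}.
$$
Neither $t(w)$ nor $G_w$ involves $s$. Substituting $w=x+s$ and enlarging the range of $w$ to $Q$, we obtain
$$
\mathbb E\|f-g\|^2\le d^{-d}\int_Q\mathbb E\int_XE(x,w)\,dx\,dw\le\Big(1+\frac1d\Big)^dC\varepsilon^2\le C\varepsilon^2 .
$$
The second inequality uses Lemma 2 on $G_w$ and the bound on $\mathbb P(G_w^c)$. Some realization of $g$ therefore has squared error at most $C\varepsilon^2$.

**Conclusion.** For an absolute constant $C_1$, we have obtained squared error at most $C_1\varepsilon^2$ with depth at most $C_1(DAF/\varepsilon^2+d\ln(2d))$. Given $L\ge2C_1d\ln(2d)$, take $\varepsilon^2=2C_1DAF/L$ and pad the network with zero blocks. If this $\varepsilon$ exceeds $F$, use the zero network instead. Since $D\le2(1+\ln(A/F))$, Theorem 1 follows. ∎

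## Chapter 3: The limit of depth

This chapter proves Theorem 2 and Proposition 1. Its notation is independent of Chapter 2. The main task is to show that each neuron creates at most one independent high frequency, whatever the size of the weights.

### 4. Counting the frequencies of a deep network

**Theorem 3.** *Let $d=1$ and $n<N$. Let $\omega_{1,\nu},\dots,\omega_{N,\nu}$ be real sequences such that $|\sum_jk_j\omega_{j,\nu}|\to\infty$ as $\nu\to\infty$, for every nonzero $k\in\mathbb Z^N$. Let $g_\nu\in\mathcal N_n$ be bounded in $L^2[0,1]$. Then there are a subsequence and a set $J$ of at least $N-n$ indices such that*
$$
\int_0^1a(x)\,g_\nu(x)\,e^{i\omega_{j,\nu}x}\,dx\to0\qquad\text{for all }j\in J\text{ and }a\in C[0,1].
$$

The proof has four steps.

**Step 1.** Prove compactness for expressions whose inner arguments stay bounded.

**Step 2.** Introduce systems of fast phases and show that they equidistribute.

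**Step 3.** Show that one more neuron requires at most one more fast phase.

**Step 4.** Compare these phases with the given frequencies.

All objects below are sequences in $\nu$, and we suppress this index. We pass to subsequences freely; this happens only finitely many times.

#### 4.1. Step 1: Tame sequences

Let $\Omega_m=[0,1]\times(\mathbb R/2\pi\mathbb Z)^m$, with coordinates $(x,y)$ and normalized Lebesgue measure. Write $|H|_\infty$ for the supremum of $|H|$ on $\Omega_m$. A sequence $H$ is *bounded* if $|H|_\infty$ is bounded in $\nu$.

The *tame* sequences are those obtained from $1$, $x$, $\cos y_j$ and $\sin y_j$ by finitely many of the following operations:

- taking products;
- taking linear combinations whose coefficients are arbitrary real sequences;
- taking the sine or cosine of a bounded tame sequence.

Their terms are entire functions on $\mathbb C^{1+m}$. Tameness is preserved by partial differentiation, by setting a variable to zero, and by substituting $qy$ for $y$ with $q\in\mathbb N$.

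We use the uniform finiteness theorem for the o-minimal structure $\mathbb R_{\rm an}$; see [18]. In the form needed here, it says the following. Consider a family of sets defined by a fixed finite system of equations and inequalities, built from arithmetic operations and analytic functions restricted to compact boxes. Then the number of connected components is bounded independently of all real parameters in the system.

**Lemma 7.** *A bounded tame sequence is uniformly bounded on every compact subset of $\mathbb C^{1+m}$. Consequently its partial derivatives are bounded, and a subsequence converges locally uniformly, with all derivatives, to an entire function.*

The proof uses the classical link between valency and growth of analytic functions; compare [19].

*Proof.* We first prove a statement in one variable. Let $\mathbb D$ be an open disc containing $[0,1]$. Consider a family of holomorphic functions on $\mathbb D$ that is uniformly bounded on $[0,1]$. Suppose each member is constant or takes each of the values $0$ and $1$ at most $p$ times. We claim that the family is locally bounded.

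Otherwise, choose a sequence of nonconstant members whose maxima on some compact set tend to infinity. After passing to a subsequence, their $0$-points and $1$-points accumulate only on a finite set $Z$. By Montel's theorem on omitted values, a further subsequence converges locally uniformly on the connected set $\mathbb D\setminus Z$, either to a holomorphic function or to infinity. The bound on $[0,1]$ excludes infinity. The maximum principle, applied on a circle that avoids $Z$ and surrounds the compact set, gives a contradiction.

Now let $H$ be bounded and tame, and argue by induction on the length of its expression. Fix a large closed polydisc centered at the origin. By the induction hypothesis, the arguments of all sines and cosines in the expression are uniformly bounded there. On this polydisc, the real and imaginary parts of $H$ are therefore given by a fixed expression in restricted analytic functions, with the coefficients as parameters.

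Uniform finiteness now supplies a number $p$ that applies to all restrictions of $H$ to one variable, for all $\nu$ and all values of the other variables in the polydisc. Apply the claim first to $x$, with the other variables real, then to $y_1$, and so on. This bounds $H$ on every smaller polydisc. The remaining assertions follow from Cauchy's estimates and Montel's theorem. ∎

#### 4.2. Step 2: Frames of fast phases

A *frame* of length $m$ consists of:

- positive sequences $s_0=1,s_1,\dots,s_T$, called *speeds*, with $s_{t-1}/s_t\to0$;
- a *level* $t(j)\in\{1,\dots,T\}$ for each variable $y_j$, while $x$ has level $0$;
- tame sequences $\Theta_1,\dots,\Theta_m$ satisfying (F1) and (F2) below.

**(F1)** Each $\Theta_j$ depends only on variables of level less than $t(j)$.

By recursion on the level, we may then define the *phases* $\theta_j$ and a derivation $\mathcal D$ by
$$
\theta_j(x)=\Theta_j(x,\theta(x)),\qquad \mathcal D=\partial_x+\sum_jV_j\,\partial_{y_j},\qquad V_j=\mathcal D\Theta_j .
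$$
Each $V_j$ is tame and depends only on levels less than $t(j)$.

**(F2)** Each $V_j/s_{t(j)}$ converges locally uniformly to an entire function $P_j$. The functions $P_j$ of any one level are linearly independent over $\mathbb Q$.

We say that a tame sequence $H$ *represents* the sequence $H(x,\theta(x))$. By the chain rule, $\mathcal DH$ represents its derivative. Lemma 7 gives
$$
|\mathcal DB|_\infty=O(s_t)\quad\text{if }B\text{ is bounded, tame, and depends only on levels}\le t. \tag{7}
$$

We may divide all phases by a positive integer $q$. To do so, replace $\Theta_j(x,y)$ by $\Theta_j(x,qy)/q$. The result is again a frame, and the sequence formerly represented by $H(x,y)$ is now represented by $H(x,qy)$.

**Lemma 8.** *For every frame and every continuous function $\Phi$ on $\Omega_m$,*
$$
\int_0^1\Phi(x,\theta(x))\,dx\to\int_{\Omega_m}\Phi .
$$

*Proof.* We use induction on the highest level $t$ on which $\Phi$ depends. The case $t=0$ is trivial. By density, it suffices to treat $\Phi=a(x)e^{ik\cdot y}$, where $a\in C^1[0,1]$ and the highest level occurring in the integer vector $k\ne0$ is $t$.

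Put $Q=\sum_jk_jV_j/s_t$. This bounded tame sequence depends only on levels below $t$. It converges to $Q_\infty=\sum_{t(j)=t}k_jP_j$, which is nonzero by (F2). Let $\psi=k\cdot\theta$ and $u(x)=Q(x,\theta(x))$. Then $\psi'=s_tu$, and $u'=O(s_{t-1})$ by (7). For $\delta>0$,
$$
\int_0^1ae^{i\psi}dx=\frac1{is_t}\int_0^1\frac{au}{u^2+\delta}\,(e^{i\psi})'\,dx+\int_0^1\frac{\delta\,ae^{i\psi}}{u^2+\delta}\,dx .
$$
For fixed $\delta$, integration by parts shows that the first term is $O(s_{t-1}/s_t)$, which tends to zero. By the induction hypothesis, the upper limit of the modulus of the second term is at most
$$
\max|a|\int_{\Omega_m}\frac{\delta}{Q_\infty^2+\delta}.
$$
This tends to zero with $\delta$, because the zero set of a nonzero analytic function has measure zero. ∎

#### 4.3. Step 3: Adding one phase

**Lemma 9.** *Given a frame of length $m$ and a tame sequence $H$, we can write, along a subsequence,*
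$$
H=\sum_{j=1}^mq_j\Theta_j+B+b+H_* .
$$
*Here the $q_j$ are fixed rational numbers, $B$ is bounded and tame, and $b$ is a sequence of constants. Either $H_*=0$, or appending $\Theta_{m+1}=H_*$ at a suitable level gives a frame.*

*Proof.* We alternate two operations.

*Removing bounded parts.* Suppose that $H$ depends only on levels at most $t$. Let $H^\circ$ be obtained by setting the variables of level $t$ to zero. If $H-H^\circ$ is bounded, move it into $B$ and continue with $H^\circ$ and $t-1$. If this succeeds through level $0$, only a constant remains, and the lemma holds with $H_*=0$.

Otherwise we stop at some level $t$ with $\gamma:=|H-H^\circ|_\infty\to\infty$. We claim that
$$
|\mathcal DH|_\infty/s_t\to\infty. \tag{8}
$$
For $t=0$ this is the mean value theorem.

For $t\ge1$, Lemma 7 lets us assume that $(H-H^\circ)/\gamma$ converges to an entire function $\Phi\not\equiv0$. This function vanishes when the variables of level $t$ vanish. Its Fourier series in those variables therefore has a coefficient $\Phi_k\not\equiv0$ with $k\ne0$. Moreover,
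$$
\frac{\mathcal D(H-H^\circ)}{\gamma s_t}\to\sum_{t(j)=t}P_j\,\partial_{y_j}\Phi .
$$
These $P_j$ depend only on lower levels. The $k$-th Fourier coefficient of the limit is thus $i(\sum_jk_jP_j)\Phi_k$, which is nonzero by (F2) and analyticity. The $k$-th coefficient of $\mathcal DH^\circ$ vanishes, since $\mathcal DH^\circ$ does not depend on level $t$. Hence $|\mathcal DH|_\infty/(\gamma s_t)$ is bounded away from zero, which proves (8).

*Choosing a level.* Put $\sigma=|\mathcal DH|_\infty$. We may assume that each ratio $\sigma/s_u$ has a limit in $[0,\infty]$. If none of these limits is finite and positive, insert a new level with speed $\sigma$ and append $H$ there. Condition (F1) follows from (8). Condition (F2) holds because $\mathcal DH/\sigma$ has a nonzero limit along a subsequence.

Otherwise $\sigma/s_u$ has a finite positive limit for some $u$, and $u>t$ by (8). We may assume that $\mathcal DH/s_u$ converges to some $P$. If $P$ lies outside the rational span of the $P_j$ of level $u$, append $H$ at level $u$.

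In the remaining case, $P=\sum_{t(j)=u}q_jP_j$ with rational $q_j$. Replace $H$ by $H-\sum_{t(j)=u}q_j\Theta_j$ and start again. The new $H$ depends only on levels below $u$ and satisfies $|\mathcal DH|_\infty=o(s_u)$. By (7), removing bounded parts preserves both properties. This case can therefore recur only at a strictly lower level, so the process terminates. ∎

#### 4.4. Step 4: Proof of Theorem 3

**Representing the network.** Start with the empty frame and process the neurons in (1) in order. Suppose that $\cos h_1,\dots,\cos h_{i-1}$ are represented by tame sequences. Then so is $h_i$. Apply Lemma 9, append the new phase if there is one, and divide all phases by a common denominator of the $q_j$. This gives
$$
h_i=k\cdot\theta+B(x,\theta)+b,
$$
with a fixed integer vector $k$ and a bounded tame $B$. By the addition formulas, $\cos(k\cdot y+B+b)$ is tame, and it represents $\cos h_i$.

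After $n$ steps, $g$ is represented by a tame sequence $G$ in a frame of length $m\le n$.

The sequence $G$ is bounded. Otherwise, along a subsequence, $|G|_\infty\to\infty$ and $G/|G|_\infty\to\Phi\not\equiv0$. Lemma 8 would give $\|g\|^2/|G|_\infty^2\to\int\Phi^2>0$, contradicting the bound on $\|g\|$. We may therefore assume that $G$ converges uniformly.

**Comparing frequencies.** For each $j$, apply Lemma 9 to $H=\omega_jx$, always with this same frame. Let $J$ be the set of indices for which a new phase is appended.

Let $j\in J$. After extending the frame and dividing the phases, we have $\omega_jx=k\cdot\theta+B(x,\theta)+b$ with $k_{m+1}\ne0$. Neither $G$ nor $B$ depends on $y_{m+1}$. We may assume that $B$ and $e^{ib}$ converge. By Lemma 8, $\int_0^1a\,g\,e^{i\omega_jx}dx$ converges to an integral over $\Omega_{m+1}$ in which $y_{m+1}$ appears only through $e^{ik_{m+1}y_{m+1}}$. That integral is zero.

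For $j\notin J$, there are rational numbers $q_{ji}$ and constants $b_j$ such that
$$
\omega_jx-\sum_{i=1}^mq_{ji}\theta_i(x)-b_j
$$
is uniformly bounded on $[0,1]$. If there were more than $m$ such indices, a nontrivial integer combination would eliminate all the $\theta_i$. Comparing the values at $x=0$ and $x=1$, we would find that $\sum_jk_j\omega_j$ is bounded for some nonzero $k\in\mathbb Z^N$. This contradicts the hypothesis. Hence $|J|\ge N-m\ge N-n$. ∎

### 5. Proofs of the lower bounds

**Reduction to one variable.** Let $f_1(x)=\int e^{i\omega x}d\mu(\omega)$ be a real function on $\mathbb R$, where $|f_1|\le F$ and $\mu$ has total variation at most $A$. For $\tau>0$, the function $f_1(x_1)e^{-\tau|x|^2}$ belongs to $S(F,A)$. It tends to $f_1(x_1)$ uniformly on $X$ as $\tau\to0$. Freezing $x_2,\dots,x_d$ turns a network into a univariate network of the same size and type. By Fubini's theorem, it suffices to bound the univariate approximation error of such functions $f_1$ from below.

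#### 5.1. Deep networks: proof of Theorem 2

The hard target uses different frequencies on different parts of the interval. It is a continuous analogue of the addressing function from Boolean Fourier analysis; see [20]. Put
$$
K=\min\{\lfloor A/F\rfloor,2n\},\qquad M=\lceil2n/K\rceil\le4n/K,\qquad N=KM\ge2n .
$$
Divide $[0,1]$ into $K$ equal intervals, and place on each a symmetric tent function of height $F/M$. Let $a_1,\dots,a_N$ list these tents, each repeated $M$ times, and define
$$
f_\nu(x)=\sum_{j=1}^Na_j(x)\cos(\nu^jx).
$$
At each point at most $M$ terms are nonzero, so $|f_\nu|\le F$. A tent is a translate of a function with nonnegative Fourier transform, so $\|\hat a_j\|_{L^1}=F/M$. Hence $\|\hat f_\nu\|_{L^1}\le KF\le A$.

Choose $g_\nu\in\mathcal N_n$ whose squared error for $f_\nu$ is within $1/\nu$ of the infimum. These networks are bounded in $L^2$. Apply Theorem 3 with $\omega_{j,\nu}=\nu^j$ to obtain a subsequence and a set $J$ with $|J|\ge N/2$.

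Let $f_\nu^J$ be the part of $f_\nu$ with indices in $J$. Then $\langle g_\nu,f_\nu^J\rangle\to0$. By the Riemann–Lebesgue lemma, both $\langle f_\nu,f_\nu^J\rangle$ and $\|f_\nu^J\|^2$ tend to $\frac12\sum_{j\in J}\|a_j\|^2$. The Cauchy–Schwarz inequality now gives
$$
\mathcal E(\mathcal N_n)\ge\liminf\|f_\nu-g_\nu\|^2\ge\frac12\sum_{j\in J}\|a_j\|^2\ge\frac N4\cdot\frac{F^2}{3M^2K}=\frac{F^2}{12M}\ge\frac{F^2K}{48n}.
$$
Since $K\ge\min\{A/(2F),2n\}$, the theorem follows. ∎

#### 5.2. Shallow networks: proof of Proposition 1

The upper bound comes from the zero network and the Monte Carlo estimate [3, 4].

For the lower bound, choose a power of two $N$ with $2W\le N<4W$. The Rudin–Shapiro signs $\sigma_j=\pm1$ satisfy $|\sum_{j=1}^N\sigma_je^{iju}|\le\sqrt{2N}$ for all real $u$; see [21]. Thus
$$
f_1(x)=a\sum_{j=1}^N\sigma_j\cos(4\pi jx),\qquad a=\min\Big\{\frac AN,\frac F{\sqrt{2N}}\Big\},
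$$
is an admissible target.

Give $[0,1/2]$ its uniform probability measure. The integral operator with kernel $f_1(x+y)$ has $2N$ singular values equal to $a/2$. For $g\in\mathcal F_{W,1}$, the kernel $g(x+y)$ has rank at most $2W$. By the Schmidt–Eckart–Young theorem, the squared Hilbert–Schmidt distance between the two operators is at least $(2N-2W)a^2/4\ge Na^2/4$.

The density of $x+y$ is at most $2$ on $[0,1]$, so this squared distance is at most $2\|f_1-g\|^2$. Therefore
$$
\|f_1-g\|^2\ge\frac{Na^2}8\ge\min\Big\{\frac{A^2}{32W},\frac{F^2}{16}\Big\}.\qquad\blacksquare
$$

## Chapter 4: Further reading and concluding remarks

A small supremum norm does make depth useful, as [1, 2] proposed, and the gain holds uniformly over the target class. Up to a logarithm, depth divides the required number of neurons by $A/F$. For the structure of bounded functions with integrable Fourier transform we refer to [13], and for the expressiveness of sine networks of fixed size to [6, 7].

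Three questions remain open. The first is whether the factor $1+\ln(A/F)$ between Theorems 1 and 2 can be removed. It enters our proof only through Lemma 1.

The second concerns wide residual networks. Our bounds match, up to that logarithm, at every fixed width. They do not determine $\mathcal E(\mathcal F_{W,L})$ when $W$ grows together with $L$.

The third concerns precision. Lemma 5 stores an exponentially large table in one real parameter, so Theorem 1 counts neurons and makes no claim about bits. It would be useful to identify natural subclasses of $S(F,A)$ on which a similar gain survives with moderate weights and can be found by training.
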